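# The surplus of max cut with limited unbalance in uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the extremal side of the problem *Max Hypergraph Cut with Limited Unbalance*: by how much can one always beat a random cut of a $k$-uniform hypergraph with $m$ edges, if the sizes of the two parts may differ by at most $u$? Allowing repeated edges, we determine the order of this surplus for every fixed $k$ and all $m,u\ge1$. It is $\min\{u,\sqrt m\}$ for $k=2$, $\sqrt m$ for $k=3$, and $m^{2/3}$ for $k\ge5$. For $k=4$ it is $m^{2/3}/\log^{1/3}(2+m^{1/3}/u^2)$. Thus four is the only edge size larger than two at which balance lowers the order of the surplus, and an unbalance of order $m^{1/6}$ is necessary and sufficient to remove the loss. We also show that every 3-uniform hypergraph with $m\ge8$ edges has a bisection cutting at least $3m/4+(1+\sqrt{4m+1})/8$ edges, which is best possible for infinitely many $m$.

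**Keywords** max hypergraph cut with limited unbalance, bisection, surplus, Gaussian rounding

**MSC(2020)** 05C65, 05C35, 90C27

## 1 Introduction

A *$k$-graph* $H=(V,E)$ consists of a set $V$ of $n$ vertices and a multiset $E$ of $m\ge1$ subsets of $V$ of size $k$, its *edges*. Repeated edges play the role of integer weights. A partition $V=V_1\cup V_2$ *cuts* the edges that meet both parts. Its *unbalance* is $||V_1|-|V_2||$, and it is a *bisection* if the unbalance is at most 1. Max Hypergraph Cut with Limited Unbalance (MHC-LU) is the problem of cutting as many edges as possible with unbalance at most a given integer $u$.

Galbiati and Maffioli [6] gave approximation algorithms for this problem on graphs, and Xu, Yu, Zhang and Zhang [15] gave them on hypergraphs. One motivation in [15] is that tolerating some unbalance yields better cuts. We ask how much has to be tolerated.

A random partition cuts $(1-2^{1-k})m$ edges on average. For $u\ge1$, let the *surplus* $\mathrm{sp}_u(H)$ be the optimum of MHC-LU minus this number, and put
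$$f_k(m,u)=\min\{\mathrm{sp}_u(H): H\text{ is a $k$-graph with at least $m$ edges}\}.$$
As far as we know, the dependence of $f_k(m,u)$ on $u$ has not been studied for hypergraphs.

When $k=2$ and the unbalance is unrestricted, Edwards [5] proved the sharp lower bound $(\sqrt{8m+1}-1)/8$ on the surplus. For bisections, nothing beyond $\lceil m/2\rceil$ cut edges can be guaranteed (see [8]). Lee, Loh and Sudakov [10] recovered a surplus of $n/6$ for graphs without isolated vertices and with maximum degree at most $n/3+1$.

When $k\ge3$ and the unbalance is unrestricted, Conlon, Fox, Kwan and Sudakov [3] proved the sharp bound $(\sqrt{24m+1}-1)/16$ for $k=3$, and the bound $\Omega(m^{5/9})$ for $k\ge4$. They found $k$-graphs with surplus $O(m^{2/3})$ and conjectured that this order is correct for $k\ge4$. Janzer and Portier [9] obtained $\Omega(m^{2/3-\varepsilon})$ for $k$ large in terms of $\varepsilon$. Related work treats cuts with more parts [12], minimum bisections [13] and judicious bipartitions [16].

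Bounds for unrestricted cuts do not transfer to limited unbalance. If all edges share a vertex, then one partition cuts every edge, while bisections may have surplus $o(m)$. Our main result accounts for such hypergraphs.

**Theorem 1.1.** *For every fixed $k\ge2$ and all integers $m,u\ge1$,*
$$f_k(m,u)=\begin{cases}\Theta(\min\{u,\sqrt m\}),&k=2,\\ \Theta(\sqrt m),&k=3,\\ \Theta\big(m^{2/3}/\log^{1/3}(2+m^{1/3}/u^2)\big),&k=4,\\ \Theta(m^{2/3}),&k\ge5,\end{cases}$$
*with constants depending only on $k$.*

**Theorem 1.2.** *Every 3-graph with $m\ge8$ edges satisfies $\mathrm{sp}_1(H)\ge(1+\sqrt{4m+1})/8$. If $m=t(t-1)$ with $t\ge4$ even, then a 3-graph without repeated edges attains equality.*

The effect of balance therefore depends on the edge size as follows.

- For $k=3$, balance keeps the order of the surplus, but lowers the coefficient of $\sqrt m$ from $\sqrt6/8$ to $1/4$.
- For $k=4$, balance costs a factor $\log^{1/3}m$. The full loss persists up to $u=m^{1/6-\varepsilon}$ for fixed $\varepsilon>0$, and it is bounded exactly when $u=\Omega(m^{1/6})$. Our examples for this loss have repeated edges.
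- For $k\ge5$, the order conjectured in [3] for unrestricted cuts is already attained by bisections.

The logarithm has the following source. If the surplus is small, then most edges contain at most one vertex of very large degree. For $k\ge5$, four other vertices remain, and we can use a quartic form whose spectral scales contribute a geometric series. For $k=4$, only a cubic form may remain, and all its scales can contribute equally. Allowing unbalance limits the large degrees, which in turn limits the number of scales.

In Section 2, we describe cuts by a polynomial and treat $k=2,3$. In Sections 3 and 4, we analyze a Gaussian rounding and use it to bound the coefficients of such polynomials. Section 5 gives the lower bounds for $k\ge4$, and Section 6 gives the matching examples. One lemma is proved in the Appendix. Throughout, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $k$.

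## 2 A polynomial formulation and the cases $k=2,3$

Let $d(S)$ be the number of edges containing $S$, and write $x_S=\prod_{v\in S}x_v$. Define
$$P(x)=P_H(x)=\sum_{|S|\ge2\text{ even}}d(S)x_S .$$
Then
$$m+P(x)=\frac12\sum_{e\in E}\Big(\prod_{v\in e}(1+x_v)+\prod_{v\in e}(1-x_v)\Big).\tag{2.1}$$
So the partition given by $x\in\{-1,1\}^V$ has surplus $-2^{1-k}P(x)$. In this section and in Section 5, we put
$$s=k2^{k-1}\,\mathrm{sp}_u(H).$$

A *pairing* is a partition of $V$ into pairs, after adding an isolated vertex if $n$ is odd. Splitting every pair gives a bisection of $H$. The next lemma uses a standard argument (see [3, 8, 10]).

**Lemma 2.1.** *For every set $\mathcal M$ of disjoint pairs,*
$$\mathrm{sp}_1(H)\ge\frac{2^{1-k}}{\lfloor k/2\rfloor}\sum_{vw\in\mathcal M}d(vw).$$
*Moreover, there are integers $\lambda_v\ge0$ with $\sum_v\lambda_v\le s$ and $d(vw)\le\lambda_v+\lambda_w$ for all $v\ne w$.*

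*Proof.* Extend $\mathcal M$ to a pairing and split the pairs independently at random. An edge containing a pair is always cut, and any other edge is cut with probability $1-2^{1-k}$. This gives the inequality. Now choose $\mathcal M$ greedily in decreasing order of $d(vw)$. Put $\lambda_v=\lambda_w=d(vw)$ for $vw\in\mathcal M$, and $\lambda_v=0$ for unmatched $v$. □

In particular $s\ge2$, and
$$\sum_{vw\subseteq A}d(vw)\le|A|s\quad\text{for every }A\subseteq V.\tag{2.2}$$

**Lemma 2.2.** *If $x\in[-1,1]^V$ and $|\sum_vx_v|\le u-2$, then $P(x)\ge-s$.*

*Proof.* We use the pipage rounding of Ageev and Sviridenko [1]. By (2.1), the mixed second derivatives of $P$ are nonnegative on the cube, so $P$ is concave along each direction $e_v-e_w$. Hence we can move all but one coordinate to $\pm1$ without changing $\sum x_v$ or increasing $P$. Finally, $P$ is affine in the last coordinate, and rounding it changes the sum by at most 2. □

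*Proof of the lower bound in Theorem 1.1 for $k=2$.* We may assume that $u\ge4$ and $s^2\le m/2$. The set $A=\{v:\lambda_v>0\}$ meets every edge and has at most $s$ vertices. By (2.2), some $v\in A$ sends at least $m/(2s)$ edges to $V\setminus A$. Put $x_v=1$. Put $x_w=-1$ on $u-2$ of its neighbours outside $A$, or on all of them if there are fewer, and put $x=0$ elsewhere. Lemma 2.2 gives $s\ge\min\{u-2,m/(2s)\}$. □

*Proof of Theorem 1.2.* Let $\nu$ be the maximum weight of a matching for the weights $d(vw)$. By Lemma 2.1, it suffices to prove $m\le\nu(\nu-1)$.

The Cunningham–Marsh theorem [4] gives integers $y_v\ge0$ and a list of sets $B_i$ of odd sizes $2b_i+1\ge3$, possibly with repetitions, such that
$$d(vw)\le y_v+y_w+|\{i:v,w\in B_i\}|\quad\text{and}\quad\nu=Y+Z,$$
where $Y=\sum y_v$ and $Z=\sum b_i$. Let $S=\{v:y_v>0\}$, $W=\bigcup_iB_i\setminus S$ and $c_i=|B_i\cap S|$. Then $c_i\le|S|\le Y$ and $|W|\le\sum_i(2b_i+1-c_i)$.

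Every edge lies in $S\cup W$ or has two vertices in $S$. Count the pairs inside $S$ three times and the other pairs inside $S\cup W$ once. Every edge is counted at least three times, so
$$\begin{aligned}3m&\le3Y(Y-1)+Y|W|+\sum_i\big(b_i(2b_i+1)+c_i(c_i-1)\big)\\&\le3Y(Y-1)+3YZ+Z(2Z+1)=3(\nu-1)Y+(2Z+1)Z.\end{aligned}$$
If $\nu\le3$, this gives $m\le7$. Hence $\nu\ge4$, so $2Z+1\le3(\nu-1)$ and $m\le\nu(\nu-1)$.

For equality, decompose $K_t$ into $t-1$ perfect matchings. For each matching, take two new vertices and join each of them to all pairs of the matching. This 3-graph has $t(t-1)$ edges and an even number $3t-2$ of vertices. Let $a$ and $b$ be the sums of $x$ over the old and the new vertices. Then $P(x)=a^2-t+ab$, and a bisection has $a+b=0$. So every bisection has surplus $t/4$. □

## 3 Bound on the gain of a Gaussian rounding

Let $F(x)=\sum_{S\ne\emptyset}F_Sx_S$ be a multilinear polynomial of degree at most $k$ in $n$ variables. For any $s>0$, we call $F$ *$s$-bounded* if $F\ge-s$ on $[-1,1]^n$ and there are reals $\lambda_v\ge0$ with
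$$\sum_v\lambda_v\le s,\qquad\sum_{S\supseteq\{v,w\}}|F_S|\le\lambda_v+\lambda_w\quad(v\ne w).$$
Multiplying variables by numbers in $[0,1]$ preserves this property. If $\delta_{vw}=\delta_{wv}\ge0$ and $\delta(S)=\sum_{vw\subseteq S}\delta_{vw}$, then
$$\sum_S|F_S|\delta(S)\le\sum_v\lambda_v\sum_w\delta_{vw}.\tag{3.1}$$

We round Gaussian vectors, as in [7], but with the sine in place of the sign. Parts (a) and (b) below are a smooth analogue of [9, Lemma 4.1].

**Lemma 3.1.** *Let $(\xi_1,\dots,\xi_r)$, $r\le k$, be a centered Gaussian vector with covariances $\sigma_{ab}$. Let $\kappa=\max_{a\ne b}|\sigma_{ab}|$, $Z=\prod_a\sin\xi_a$ and $Z_a=\partial Z/\partial\xi_a$.*

(a) *If $r=2$, then $\mathbb EZ=e^{-(\sigma_{11}+\sigma_{22})/2}\sigma_{12}+O(\kappa^2)$.*

(b) *If $r\ge3$, then $\mathbb EZ=O(\kappa^2)$.*

(c) *If $r\ge2$, then $\mathbb EZ$ and $\mathbb EZ_a$ are $O(\kappa)$.*

(d) *Let $g$ be a standard Gaussian vector, jointly Gaussian with $\xi$, and let $\partial_a$ be the derivative along $\mathbb E[\xi_ag]$. For a smooth function $h=h(g)$ with bounded derivatives,*
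$$\mathbb E[Zh]=\mathbb EZ\,\mathbb Eh+\sum_a\mathbb EZ_a\,\mathbb E\partial_ah+O\Big(\sum_{a,b}\mathbb E|\partial_a\partial_bh|\Big).$$

*Proof.* For (a)–(c), multiply the off-diagonal covariances by $\rho\in[0,1]$. For (d), replace $g$ in $h$ by $\rho g+\sqrt{1-\rho^2}g'$, with $g'$ an independent copy. By Gaussian integration by parts, differentiation in $\rho$ applies the operator $\sum_{a<b}\sigma_{ab}\,\partial^2/\partial\xi_a\partial\xi_b$, respectively $\sum_a(\partial/\partial\xi_a)\partial_a$, to the integrand. All derivatives of $Z$ are bounded by 1. Apply Taylor's formula at $\rho=0$, where the factors are independent. □

Let $A$ be the symmetric matrix with zero diagonal and entries $F_{\{v,w\}}$, and let $K=(A^2)^{1/2}$. Bounding the surplus by the energy $\operatorname{tr}K$ is an idea used in [12].

**Lemma 3.2.** *If $F$ is $s$-bounded, then $\operatorname{tr}K\lesssim s$.*

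*Proof.* Let $\Pi$ project onto the negative eigenspaces of $A$. Let $\xi$ be Gaussian with unit variances and off-diagonal covariances $\Pi_{vw}$. Since $\sum_w\Pi_{vw}^2\le1$ and $\operatorname{tr}A=0$, Lemma 3.1 and (3.1) give
$$-s\le\mathbb EF(\sin\xi)=\frac{\operatorname{tr}(A\Pi)}{2e}+O(s)=-\frac{\operatorname{tr}K}{4e}+O(s).\qquad\square$$

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. A *slice* of a tensor $T$ is obtained by fixing one index; $T_v$ is the slice with first index $v$. A *flattening* is a matrix obtained by dividing the indices into two groups. For a tensor of order four, it is *square* if both groups have size two. For matrices or column vectors $M_p$, put
$$T(M_1,\dots,M_r)_{j_1\dots j_r}=\sum_{a_1,\dots,a_r}T_{a_1\dots a_r}\prod_p(M_p)_{a_pj_p}.$$
The *coefficient tensor* of $F$ of order $r$ has entries $F_{\{a_1,\dots,a_r\}}$ at distinct indices, and zeros elsewhere.

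Fix $\ell\in\{1,2\}$, $L\ge1$ and $0<\theta\le1$. Let $B$ be a tensor of order $\ell+2$, and let $\Lambda_0,\dots,\Lambda_\ell$ be $n\times n$ matrices with rows $\alpha_v^p$. We call these data *admissible* if the following hold.

(i) All $\|B_v\|$ and $\|\alpha_v^p\|$ are at most 1. Also $\|\Lambda_0\|_{\rm op}^2\le L$, and $\|\Lambda_p\|_{\rm op}^2\le\theta L$ for $p\ge1$.

(ii) Every flattening of $B$ that separates the first two indices has operator norm at most $\sqrt L$.

(iii) For $p\ge1$ and every $v$, contracting index $p+2$ of $B$ with $\alpha_v^p$ gives a tensor of norm at most $\sqrt{\theta L}$.

**Rounding procedure**, with a parameter $0<\varepsilon\le1$.

**Step 1.** Take independent standard Gaussian vectors $g^p,\nu^p\in\mathbb R^n$ for $0\le p\le\ell$. Put
$$\xi_v^p=\langle\alpha_v^p,g^p\rangle+(1-\|\alpha_v^p\|^2)^{1/2}\nu_v^p.$$

**Step 2.** Form the matrix $W=\varepsilon B(I,I,g^1,\dots,g^\ell)$, with rows $W_v$. Put $\xi_v^*=\langle W_v,g^0\rangle$.

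**Step 3.** Output the point $X$ of the cube with $X_v=(\sum_{p=0}^\ell\sin\xi_v^p-\sin\xi_v^*)/(\ell+2)$.

In Step 2 one index responds to random choices in the others, as in the proof of Littlewood's mixed-norm inequality [11]. Since $F$ is bounded on one side only, we must also control what this response costs in all other monomials.

For a function $f$ of $g^1,\dots,g^\ell$, let $\|f\|_*^2=\sum_{I\subseteq\{1,\dots,\ell\}}\mathbb E\|\nabla_If\|^2$. Here $\nabla_I$ takes one gradient in each $g^p$ with $p\in I$. The next lemma is proved in the Appendix.

**Lemma 3.3.** *Assume* (ii). *If $f$ is smooth and $\mathbb R^n$-valued, with derivatives of polynomial growth, then $\mathbb E\|Wf\|^2+\mathbb E\|W^{\rm T}f\|^2\lesssim L\|f\|_*^2$.*

**Theorem 3.4.** *Let $F$ be $s$-bounded, with coefficient tensor $T$ of order $\ell+2$. For admissible data, put $T^\circ=T(I,\Lambda_0,\dots,\Lambda_\ell)$. Then, for $0<\varepsilon\le1$,*
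$$\varepsilon\langle B,T^\circ\rangle\lesssim\varepsilon^3\sum_v\|B_v\|\|T_v^\circ\|+s+\theta Ls+\Xi,$$
*where*
$$\Xi=L\sum_v(\lambda_v+K_{vv})(\|B_v\|^2+\|\alpha_v^0\|^2)+\sum_{v,w}K_{vw}\big(\langle B_v,B_w\rangle+\langle\alpha_v^0,\alpha_w^0\rangle\big).$$
*Moreover, $\Xi\lesssim Ls$.*

*Proof.* The last assertion follows from (i), (ii) and Lemma 3.2. Let $\partial_a^p$ be the derivative in $g^p$ along $\alpha_a^p$. Define
$$\begin{aligned}\delta_{vw}={}&\sum_{p=0}^\ell\langle\alpha_v^p,\alpha_w^p\rangle^2+\mathbb E\big[\langle W_v,W_w\rangle^2+\langle W_v,\alpha_w^0\rangle^2+\langle W_w,\alpha_v^0\rangle^2\big]\\&+\sum_{p=1}^\ell\mathbb E\big[\|\partial_v^pW_w\|^2+\|\partial_w^pW_v\|^2\big].\end{aligned}$$
Lemma 3.3 with $f=W_v$ gives $\sum_w\mathbb E\langle W_v,W_w\rangle^2\lesssim L\|B_v\|^2$. The other terms are summed directly by (i)–(iii), and we get
$$\sum_w\delta_{vw}\lesssim\theta L+L(\|B_v\|^2+\|\alpha_v^0\|^2).$$
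By (3.1), errors $O(\delta(S))$ in the monomials $X_S$ therefore contribute $O(\theta Ls+\Xi)$ to $\mathbb EF(X)$.

Expanding $X_S$ gives one product of sines for each partition $S=S_0\cup\dots\cup S_\ell\cup S_*$. Reversing the signs of $g^p$ and $\nu^p$ shows that its expectation vanishes unless all $\ell+2$ classes have sizes of equal parity. Put $\psi(y)=e^{-\|y\|^2/2}y$. The first three derivatives of $\psi$ are bounded as multilinear maps, independently of $n$. There are four cases.

**Case 1.** $|S|\ge3$, and either $S_*=\emptyset$ or $|S_0\cup S_*|\ge3$. Lemma 3.1(b) gives $O(\delta(S))$. In the second situation we apply it to $S_0\cup S_*$, conditionally on $g^1,\dots,g^\ell$.

**Case 2.** $S_*\ne\emptyset$, $S_0\cup S_*=\{v,w\}$, and $|S_p|\ge2$ for some $p\ge1$. Integrate over $g^0,\nu^0$. By Lemma 3.1(a), up to an expected error $O(\delta_{vw})$, the factors at $v,w$ become
$$h=\langle\psi(W_v),\psi(W_w)\rangle\quad\text{or}\quad h=e^{-1/2}\langle\psi(W_v),\alpha_w^0\rangle.$$
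Let $D=\sum_{a\in S_p,\,c\in S_*}\|\partial_a^pW_c\|$. As $W$ is linear in $g^p$, we have $|\partial_a^ph|\lesssim D$ and $|\partial_a^p\partial_b^ph|\lesssim D^2$ for $a,b\in S_p$. Apply Lemma 3.1(c),(d) to $S_p$, with the other block fixed if $\ell=2$. The expectation is $O(\mathbb E[\kappa|h|+\kappa D+D^2])$. This is $O(\delta(S))$, since $\kappa^2$, $\mathbb Eh^2$ and $\mathbb ED^2$ all are.

**Case 3.** All classes are singletons: $S_*=\{v\}$, $S_0=\{w\}$ and $S_p=\{a_p\}$. Let $h$ be the second function in Case 2, and write $\partial_p=\partial_{a_p}^p$. Lemma 3.1(d) replaces $h\sin\xi_{a_1}^1$ by $e^{-1/2}\partial_1h$, with error $O(\mathbb E\|\partial_1W_v\|^2)$. If $\ell=2$, apply it again in $g^2$. The new error is at most a constant times
$$\mathbb E|\partial_2^2\partial_1h|\lesssim\mathbb E\big[\|\partial_1W_v\|\|\partial_2W_v\|^2+\|\partial_1\partial_2W_v\|\|\partial_2W_v\|\big]\lesssim\mathbb E\|\partial_2W_v\|^2.$$
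Here we used that $\partial_1W_v$ and $\partial_2W_v$ are independent, that $\mathbb E\|\partial_1W_v\|\le1$, and that $\|\partial_1\partial_2W_v\|^2\le\mathbb E\|\partial_2W_v\|^2$. After integration by parts, the expectation is
$$e^{-(\ell+1)/2}\,\mathbb E\Big[\langle\psi(W_v),\alpha_w^0\rangle\prod_{p=1}^\ell\langle\alpha_{a_p}^p,g^p\rangle\Big]+O(\delta(S)).$$

Put $W^\circ=T^\circ(I,I,g^1,\dots,g^\ell)$. These main terms contribute $-c_\ell\sum_v\mathbb E\langle\psi(W_v),W_v^\circ\rangle$ to $\mathbb EF(X)$, where $c_\ell>0$. We have $\|\psi(y)-y\|\le\|y\|^3$, and $\mathbb E\|W_v\|^6\lesssim\varepsilon^6\|B_v\|^6$ by the equivalence of moments of Gaussian polynomials. Hence
$$\mathbb E\langle\psi(W_v),W_v^\circ\rangle=\varepsilon\langle B_v,T_v^\circ\rangle+O(\varepsilon^3\|B_v\|\|T_v^\circ\|).$$

**Case 4.** $|S|=2$, so both vertices lie in one class. By Lemma 3.1(a), the main terms are positive multiples of the inner products of $A$ with the Gram matrices $\Lambda_p\Lambda_p^{\rm T}$ and $(\mathbb E\langle\psi(W_v),\psi(W_w)\rangle)$. Replacing $A$ by $K\succeq A$ can only increase them. The matrices $\Lambda_p\Lambda_p^{\rm T}$ then contribute $O(\theta Ls+\Xi)$.

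For the last matrix, write $\psi(y)=y-\varphi(y)y$ with $\varphi(y)=1-e^{-\|y\|^2/2}$. We have $|\varphi(y)|\le\|y\|$, and $\varphi$ has bounded first and second derivatives. The chain rule, with the independence of $\nabla_1W_v$ and $\nabla_2W_v$ when $\ell=2$, gives $\|\varphi(W_v)\|_*\lesssim\|B_v\|$. For $z\in\mathbb R^n$, apply Lemma 3.3 with $f_v=z_v\varphi(W_v)$ to get
$$\mathbb E\Big\|\sum_vz_v\psi(W_v)\Big\|^2\lesssim\Big\|\sum_vz_vB_v\Big\|^2+L\sum_vz_v^2\|B_v\|^2.$$
Summing over a spectral decomposition of $K$ bounds this contribution by $O(\Xi)$.

The theorem now follows from $\mathbb EF(X)\ge-s$. □

## 4 Bounding the cubic and quartic coefficients

In this section $F$ is $s$-bounded, and $T$ is its coefficient tensor of order $\ell+2$ restricted to a box $V_1\times\dots\times V_{\ell+2}$. We call $T$ *normalized* if all its slices have norm at most 1 and, when $\ell=2$, its square flattenings have operator norm at most 1.

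For each index, let $G$ be the Gram matrix of the corresponding slices, so that $\operatorname{tr}G=\|T\|^2$. Let $Q_0$ be the spectral projection of $G$ for $[0,1]$, and let $Q_i$ be the one for $(2^{i-1},2^i]$ when $i\ge1$. We extend these by zero outside the box, and write $Q_{\le i}$ and $Q_{\ge i}$ for their partial sums. A projection applied to an index is always the one belonging to that index. Put
$$B^i=T(Q_{\le i},Q_i,Q_{\ge i},\dots,Q_{\ge i}),\qquad C^i=T(I,Q_i,Q_{\ge i},\dots,Q_{\ge i}).$$
Then
$$\langle B^i,C^i\rangle=\|B^i\|^2\le\|C^i\|^2,\qquad\sum_i\|C_v^i\|^2\le\|T_v\|^2.\tag{4.1}$$

If $T$ is normalized, the following data are admissible:
$$L=2^i,\quad B=B^i,\quad\Lambda_0=(L/2)^{1/2}Q_i,\quad\Lambda_p=(\theta L/2)^{1/2}Q_{\ge i}\quad(p\ge1).\tag{4.2}$$
Indeed, $G$ has diagonal entries at most 1. Condition (i) follows from $Q_{\le i}G\preceq G$ and, for $i\ge1$, from $2^{i-1}Q_{\ge i}\preceq G$. Condition (ii) follows from $\|Q_{\le i}G\|_{\rm op}\le L$ and the bound on square flattenings. Condition (iii) follows from $(Q_{\ge i}G)_{vv}\le1$. For $v\in V_1$, we have $T_v^\circ=\theta^{\ell/2}(L/2)^{(\ell+1)/2}C_v^i$.

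**Lemma 4.1.** *Let $T$ be normalized and of order four. Let $T^{(j)}$ be the sum of the components $T(Q_{i_1},\dots,Q_{i_4})$ in which at least three of the $i_p$ are at least $j$. For $0<\varepsilon\le1$,*
$$\|T^{(j)}\|^2\lesssim\varepsilon^{-1}2^{-j/2}s+\varepsilon^2\|T\|^2.$$
*In particular, $\|T\|^2\lesssim s$.*

*Proof.* Theorem 3.4, with the data (4.2) and $\theta=1$, gives
$$\|B^i\|^2\lesssim\varepsilon^{-1}2^{-i/2}s+\varepsilon^2\|C^i\|^2.$$
The components of $T^{(j)}$ are orthogonal. After a permutation of the indices, each occurs in some $B^i$ with $i\ge j$. Sum over $i\ge j$ and over the permutations, using (4.1). For the last assertion, take $j=0$ and $\varepsilon$ small. □

For order three there is no geometric decay. Instead we use the fact that the costs $\Xi/L$ of all scales add up to $O(s)$.

**Lemma 4.2.** *Let $T$ be normalized and of order three, on a box $U^3$. For every integer $j\ge1$, there is an orthogonal projection $\Pi$ of rank at most $2^{1-j}\|T\|^2$ such that*
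$$\|T\|^2\lesssim s\sqrt j+\|T(I,\Pi,\Pi)\|^2.$$

*Proof.* Take $\Pi=Q_{\ge j}$ and put $M=\|T\|^2$. By symmetry, $\sum_i\|B^i\|^2\ge M/6$. Also $\sum_{i\ge j}\|B^i\|^2\le\|T(I,\Pi,\Pi)\|^2$. So we may assume that $\sum_{i<j}\|B^i\|^2\ge M/12$.

Put $p_v=\sum_i\|B_v^i\|^2$, and call $v$ *good* if $p_v\le24^2\|T_v\|^2$. For any other $v$, (4.1) gives $\sum_i|\langle B_v^i,C_v^i\rangle|\le p_v/24$. Note that $\sum_vp_v\le M$. Let $\widetilde B_v^i=B_v^i/24$ for good $v$, and let $\widetilde B_v^i=0$ otherwise. Then
$$\sum_{i<j}\langle\widetilde B^i,C^i\rangle\ge M/24^2,\qquad\sum_i\|\widetilde B_v^i\|^2\le1.$$

The data (4.2) remain admissible with $\widetilde B^i$ in place of $B^i$. Let $\Xi_i$ be the corresponding value of $\Xi$, which does not depend on $\theta$, and put $s_i=2^{-i}(s+\Xi_i)$. Let $K'$ be $K$ with the rows and columns that are not good set to zero. The contribution of the terms $K_{vw}\langle\widetilde B_v^i,\widetilde B_w^i\rangle$ to $\sum_is_i$ is at most
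$$\sum_i2^{-i}\operatorname{tr}(K'Q_{\le i}G)\le\sum_{l\le i}2^{l-i}\operatorname{tr}(K'Q_l)\le2\operatorname{tr}K.$$
For the other terms, use $\sum_i\|\widetilde B_v^i\|^2\le1$, $\sum_i2^{i-1}(Q_i)_{vv}\le3/2$ and $\sum_i\operatorname{tr}(KQ_i)\le\operatorname{tr}K$. Lemma 3.2 now gives $\sum_is_i\lesssim s$.

Apply Theorem 3.4 with $\theta=s_i/(s+s_i)$. We obtain
$$\varepsilon\langle\widetilde B^i,C^i\rangle\lesssim\varepsilon^3\|C^i\|^2+\frac{\theta s+s_i}{\sqrt\theta}\lesssim\varepsilon^3\|C^i\|^2+\sqrt{ss_i}.$$
Summing over $i<j$ gives $\varepsilon M\lesssim\varepsilon^3M+s\sqrt j$. Take $\varepsilon$ small. □

The next lemma is the source of the dependence on $u$. It allows one index to have larger slices, at a logarithmic cost.

**Lemma 4.3.** *Suppose that $F$ has only monomials of degrees two and four, and that its variables are partitioned into $U$ and $O$. Let $T$ be taken on the box $U^3\times O$, and let $t\ge2$. Assume that the slices at the first three indices have norm at most 1, that those at the last index have norm at most $\sqrt t$, and that the square flattenings have operator norm at most $\sqrt t$. Then $\|T\|^2\lesssim s\sqrt{\log t}$.*

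*Proof.* We may assume that $t$ is a power of 2. Put $M=\|T\|^2$. For each index, let $R$ be the spectral projection of $G$ for $[0,t^2]$, and let $\bar R$ be its complement. Expand $T$ into the 16 resulting orthogonal components. Let $T'$ collect those with $R$ at two or more of the three $U$-indices, and put $T''=T-T'$. We claim that
$$\|T''\|^2\lesssim s/\varepsilon+\varepsilon^2M.\tag{4.3}$$

For the components with at least three copies of $\bar R$, apply Lemma 4.1 to $F/\sqrt t$ with $2^{j-1}=t$. Up to symmetry, one component of $T''$ remains. With the indices ordered as $U,O,U,U$, it is $B=T(R,R,\bar R,\bar R)$. Take $\Lambda_0=R$, $\Lambda_1=\Lambda_2=t\bar R$, $L=t^2$ and $\theta=1$. These data are admissible, by the same verification as for (4.2). Theorem 3.4 gives $\varepsilon t^2\|B\|^2\lesssim\varepsilon^3t^2M+t^2s$, which proves (4.3).

Next choose $\sigma\in\{-1,1\}^O$ uniformly, and put $T_\sigma=T(I,I,I,\sigma)$. The numbers $r_v=\|(T_\sigma)_v\|^2$ satisfy $\mathbb Er_v=\|T_v\|^2\le1$ and $\mathbb Er_v^2\le3(\mathbb Er_v)^2$. Let $D$ be the coordinate projection onto $\{v:r_v\le18\}$. Then
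$$\mathbb E\|T_\sigma(D,D,D)\|^2\ge M-\frac3{18}\sum_v\mathbb Er_v^2\ge M/2.$$
The polynomial $F(Dy,\sigma)-F(0,\sigma)$ in $y\in[-1,1]^U$ has cubic coefficient tensor $T_\sigma(D,D,D)$. It is $(2s+F(0,\sigma))$-bounded, and $\mathbb EF(0,\sigma)=0$. Divide it by $\sqrt{18}$, apply Lemma 4.2 and take expectations. This gives
$$M\lesssim s\sqrt j+\mathbb E\|T_\sigma(D,D\Pi,D\Pi)\|^2,\tag{4.4}$$
where $\Pi$ depends on $\sigma$ and $\mathbb E\operatorname{rank}\Pi\lesssim2^{-j}M$.

The contribution of $T''$ to the last term is $O(\|T''\|^2)$. Every component of $T'$ has $R$ at its second or third index. Hence $T'$ contributes $O(\mathbb E\|\Pi DY\|^2)$, where $Y=\sum_{o\in O}\sigma_oY_o$ is the $U\times U^2$ flattening of $T_\sigma(R,I,I)$. Expanding in $\sigma$ gives
$$\mathbb E\|YY^{\rm T}\|^2\le\Big\|\sum_oY_oY_o^{\rm T}\Big\|^2+2\Big\|\sum_oY_o^{\rm T}Y_o\Big\|^2\le(t^2+2t)M.$$
Indeed, both sums have trace at most $M$. The first equals $RG$, and the second is dominated by the Gram matrix of a square flattening.

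Since $\|\Pi DY\|^2\le(\operatorname{rank}\Pi)^{1/2}\|YY^{\rm T}\|$, the Cauchy–Schwarz inequality turns (4.4) into
$$M\lesssim s\sqrt j+s/\varepsilon+(\varepsilon^2+2^{-j/2}t)M.$$
Take $\varepsilon$ small and $j=2\log_2t+C$, with $C$ a large constant. □

## 5 Bounding the number of edges when $k\ge4$

We first remove the assumptions on slices, which may fail when edges are repeated.

**Lemma 5.1.** *Let $\mathcal S$ be a family of 4-sets of variables of $F$. Suppose that $0\le\mu_S\le F_S^2$ for $S\in\mathcal S$, and that $\sum_{S\ni v}\mu_S\le\Delta_v$, where $\Delta_v>0$. Then the variables can be multiplied by numbers in $[0,1]$ so that the new coefficients $F'_S$ satisfy*
$$\sum_{S\ni v}(F'_S)^2\le\Delta_v\quad\text{for all }v,\qquad\sum_S\mu_S\le5\sum_S(F'_S)^2,$$
*all sums being over $\mathcal S$.*

*Proof.* Let $r_v(a)=\sum_{S\ni v}F_S^2\prod_{w\in S\setminus v}a_w^2$. By Brouwer's theorem, there are multipliers $a_v\in[0,1]$ with $a_v^2=\Delta_v/\max\{\Delta_v,r_v(a)\}$. They satisfy the first inequality, with equality on $Z=\{v:a_v<1\}$. The sets avoiding $Z$ keep their coefficients. The sets meeting $Z$ have total $\mu$-weight at most $\sum_{v\in Z}\Delta_v\le4\sum_S(F'_S)^2$. □

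Return to a $k$-graph $H$ with $k\ge4$, and let $s$ and $\lambda_v$ be as in Section 2. Put $\omega=m/s^{3/2}$. We may assume that $\omega\ge C_0$, where $C_0=C_0(k)$ is large, since otherwise $s=\Omega(m^{2/3})$. Implied constants below do not depend on $C_0$. By (2.2),
$$n\ge m/s=\omega\sqrt s.$$

Put $D=200k$. Call $v$ *light* if $\lambda_v\le\sqrt s$ and $d(v)\le Ds$, and *heavy* otherwise. The number of heavy vertices is at most
$$\sqrt s+\frac{km}{Ds}\le\frac m{100s}\le\frac n{100}.$$
By (2.2), at most $m/100$ edges contain two or more heavy vertices. In each other edge $e$, choose a 4-subset $S_e$ with as many light vertices as possible.

Given a pairing, substitute $x_v=y$ and $x_{v'}=-y$ for each pair $vv'$, with a new variable $y$ for each pair, and reduce by $y^2=1$. Then $P$ becomes $c+F$, where $F$ is multilinear without constant term. By Lemma 2.1, $|c|\le2^k\sum_{vv'}d(vv')\lesssim s$. Every sign vector in the new variables gives a bisection. So $F$ is $O(s)$-bounded, with the number $2^{k+1}(\lambda_v+\lambda_{v'})$ attached to the pair $vv'$.

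The substitution may cause cancellation. Call $e$ *clean* if

- the partners of the vertices of $S_e$ are light and lie outside $S_e$, and
- there is no $S'\ne S_e$ with $d(S')>0$ such that $S'\triangle S_e$ is a union of pairs.

If $e$ is clean, then $S_e$ gives a monomial of $F$ of degree four with coefficient $\pm d(S_e)$.

**Lemma 5.2.** *For a uniformly random pairing, each edge with at most one heavy vertex is clean with probability at least $1/2$.*

*Proof.* The first condition fails with probability at most $1/25+O(1/n)$. Suppose that it holds and that $S'$ violates the second. Put $j=|S_e\setminus S'|$. Then $|S'\triangle S_e|\ge2\max\{j,1\}$. A fixed set of bounded size $2p$ is a union of pairs with probability $O(n^{-p})$.

There are $O(\sqrt s)$ choices of $S'$ with $j\le1$, since these contain two light vertices of $S_e$. There are $O(s)$ choices with $j=2$, since these contain one. There are $O(m)$ choices with $j\ge3$. The total probability is $O(\sqrt s/n+s/n^2+m/n^3)=O(1/\omega)$. □

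**Lemma 5.3.** (a) *At most $O(s^{3/2})$ edges $e$ with at most one heavy vertex have four light vertices in $S_e$.*

(b) *Let $k=4$, $\rho\ge1$ and $t\ge2\rho$. Consider the edges consisting of three light vertices of degree at most $Ds/\rho$ and one heavy vertex $o$ with $d(o)\le ts$ and $\lambda_o\le t\sqrt s$. Their number is $O(s^{3/2}\sqrt{(\log t)/\rho})$.*

*Proof.* In each part, fix a pairing for which at least half of the edges in question are clean. Let $\mu_S$ count those clean edges that give the monomial $S$. Then $\mu_S\le|F_S|\le F_S^2$, since the coefficients are integers. Let $U$ be the set of pairs of two light vertices. We use the fact that the squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum.

(a) Apply Lemma 5.1 to the 4-subsets of $U$, with $\Delta_v=2Ds$. The resulting tensor on $U^4$ has slices of norm $O(\sqrt s)$. Its square flattenings have absolute row and column sums $O(\sqrt s)$. After dividing the polynomial by $C\sqrt s$, Lemma 4.1 gives $\sum_S\mu_S/s\lesssim\sqrt s$.

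(b) Let $O$ be the set of pairs consisting of a light vertex and a heavy vertex as in the statement. Set the variables outside $U\cup O$ to zero. Apply Lemma 5.1 to the 4-sets with exactly one element in $O$, taking $\Delta_v=\Delta:=2Ds/\rho$ on $U$ and $\Delta_v=ts$ on $O$. In a square flattening of the tensor on $U^3\times O$, the absolute sums are $O(t\sqrt s)$ on one side and $O(\sqrt s)$ on the other. After division by $\sqrt{2\Delta}$, Lemma 4.3 applies with parameter $O(t\rho)=O(t^2)$. Hence $\sum_S\mu_S\lesssim s\sqrt{\Delta\log t}$. □

*Proof of the lower bounds in Theorem 1.1 for $k\ge4$.* The claimed bounds increase with $m$, so we may let $m$ be the exact number of edges. If $k\ge5$, every $S_e$ consists of light vertices. Lemma 5.3(a) then gives $m\lesssim s^{3/2}$, as required.

Let $k=4$. By Lemma 5.3(a), if $C_0$ is large, at least $m/2$ edges have exactly one heavy vertex. Classify them by the largest degree of a light vertex. For some $\rho\in\{1,2,4,\dots\}$, the class $\mathcal E$ in which this degree lies in $(Ds/(2\rho),Ds/\rho]$ has size
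$$m'\ge m/(20\rho^{1/4}).$$
Put $t=(\rho\omega)^3(2+\sqrt s/u^2)$ and $h=5m/(ts)$, and define
$$V'=\{v:d(v)>ts\text{ or }\lambda_v>t\sqrt s\},\qquad V''=\{v\text{ light}:d(v)>Ds/(2\rho)\}.$$
All vertices of $V'$ are heavy. Moreover,
$$|V'|\le h,\qquad|V''|\lesssim\rho m/s,\qquad\sqrt h\lesssim u/(\rho^{3/2}\omega).$$

We claim that fewer than $m'/2$ edges of $\mathcal E$ meet $V'$. Suppose not. Then $h\ge1$, and hence $u\ge4$. Put
$$\eta=h^{-1/2},\qquad\kappa=16s\sqrt h/m'.$$
Since $\kappa^2m\lesssim s\sqrt\rho/t$, we have $7\kappa^2m\le s$, and in particular $\kappa\le1$. Let $x=\eta$ on $V'$, $x=-\kappa$ on $V''$, and $x=0$ elsewhere. Then
$$\Big|\sum_vx_v\Big|\lesssim\rho^{5/4}\sqrt h\lesssim u/\omega,$$
so this sum is at most $u-2$ in absolute value.

A positive monomial of $P(x)$ has at least two vertices in $V'$ or lies in $V''$. Every edge of $\mathcal E$ meeting $V'$ contains a pair between $V'$ and $V''$. So (2.2) gives
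$$P(x)\le2\eta^2hs+7\kappa^2m-\eta\kappa m'/2\le-5s.$$
This contradicts Lemma 2.2 and proves the claim.

Lemma 5.3(b) now yields $m'\lesssim s^{3/2}\sqrt{(\log t)/\rho}$. As $\sqrt s\le m^{1/3}$, we get
$$\omega^2\sqrt\rho\lesssim\log(\rho\omega)+\log(2+m^{1/3}/u^2).$$
For large $C_0$, the first term on the right is absorbed by the left side. Therefore $m^2/s^3\lesssim\log(2+m^{1/3}/u^2)$. □

## 6 The tightness of the bounds

For $k=2$, stars have $\mathrm{sp}_u\le(u+1)/2$ and complete graphs have surplus $O(\sqrt m)$. For $k=3$, Steiner triple systems have surplus $O(\sqrt m)$ [3, Theorem 1.1]. For $k\ge4$, the random $k$-graph on $n$ vertices with edge probability $n^{3-k}$ has, with high probability, $\Theta(n^3)$ edges and unrestricted surplus $O(n^2)$ [3, Theorem 1.3].

It remains to treat $k=4$ when $R=m^{1/3}/u^2$ exceeds a large constant. We take a random 4-graph with structure at about $\log R$ scales, and add two 4-graphs that penalize every use of this structure. The first lemma realizes quadratic penalties by edges.

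**Lemma 6.1.** *Let $q(x)=\sum_{v<w}q_{vw}x_vx_w$ have $n$ variables and nonnegative coefficients with sum $W>0$. Suppose that $\sum_wq_{vw}\le\Delta$ for every $v$. Then some 4-graph on the same vertices, possibly without edges, satisfies $P\ge q-O(\sqrt{Wn}+\Delta+1)$ on $\{-1,1\}^n$.*

*Proof.* Draw two independent pairs $vw$ and $v'w'$ with probabilities $q_{vw}/W$. The polynomial of the resulting quadruple is
$$x_vx_w+x_{v'}x_{w'}+(x_v+x_w)(x_{v'}+x_{w'})+x_vx_wx_{v'}x_{w'}.$$
The expectations of the last two terms are squares, so its expectation is at least $2q(x)/W$. Take $\lfloor W/2\rfloor$ independent quadruples. By Hoeffding's inequality, with probability at least $3/4$ the total deviation is $O(\sqrt{Wn})$ for all $x$. Two pairs meet with probability at most $2\Delta/W$. So with probability at least $3/4$, at most $4\Delta$ quadruples repeat a vertex. Delete these. □

Let $\beta$ be a sufficiently large constant power of 2. Let $J$ be the largest power of 2 with $\beta^{300J}\le R$, so that $J=\Theta(\log R)$. Put $t=\beta^{3J}$, and let $N$ be the least multiple of $t$ with $N^3\ge2mJ$. Define
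$$h=N/t,\qquad\gamma=N/J,\qquad s_0=N^2/J.$$
Then $t\le N^{0.01}$, $u^2\le h$ and $s_0\lesssim m^{2/3}J^{-1/3}$.

The vertex set is $U\cup O$, where $|U|=N$ and $|O|=h$. For $0\le j\le3J$, take nested partitions of $U$ into $r_j=N/\beta^j$ *blocks* of size $\beta^j$. Given a sign vector $x$, let $X^j$ be its vector of block sums at level $j$. The next lemma supplies quartic penalties at all levels, at a cost that does not grow with their number.

**Lemma 6.2.** *For $\Gamma\ge t^2$, some 4-graph on $U$ satisfies*
$$P(x)\ge\frac\Gamma{96}\sum_{j=1}^{3J}\beta^{-2j}\|X^j\|_4^4-O(\Gamma N+Nt^3)$$
*for all sign vectors $x$.*

*Proof.* In each block of level $j$, take every 4-set that meets four different blocks of level $j-1$, with multiplicity
$$w_j=\Big\lceil\Gamma\Big/\Big(\tbinom{\beta-2}2\beta^{2j-2}\Big)\Big\rceil.$$
Then $w_j\ge\Gamma\beta^{-2j}$ and $w_{j+1}\le2w_j/\beta^2$. A pair inside a block of level $3J$ is covered at exactly one level, and lies in between $\Gamma$ and $\Gamma+t^2$ edges. So the quadratic part of $P$ is at least $\frac\Gamma2(\|X^{3J}\|^2-N)-Nt^3$.

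For $y\in\mathbb R^\beta$ with power sums $p_i$, the fourth elementary symmetric polynomial satisfies
$$24e_4(y)=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4\ge\tfrac12p_1^4-C_1p_2^2\ge\tfrac12p_1^4-C_1\beta p_4.$$
Here $C_1$ is an absolute constant, and we used $|p_3|\le p_2^{3/2}$ and $p_4\le p_2^2$. So the quartic part is at least
$$\frac1{24}\sum_jw_j\Big(\tfrac12\|X^j\|_4^4-C_1\beta\|X^{j-1}\|_4^4\Big).$$
If $\beta\ge8C_1$, then $C_1\beta w_{j+1}\le w_j/4$. Since $\|X^0\|_4^4=N$, the lemma follows. □

**Theorem 6.3.** *If $R=m^{1/3}/u^2$ is sufficiently large, there is a 4-graph $H$, with repeated edges, that has at least $m$ edges and $\mathrm{sp}_u(H)=O(m^{2/3}/\log^{1/3}R)$.*

*Proof.* Partition $U$ into $J$ equal sets $U_j$, for $J<j\le2J$. Divide $U_j$ into $r_j$ *cells* of size $\beta^j/J$, and let $Y^j$ be the vector of cell sums. Write $x(U)$ and $x(O)$ for the sums of $x$ over $U$ and $O$.

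For each such $j$, consider all triples $(a,b,c)$ consisting of a block of level $j$, a cell of $U_j$ and a block of level $3J$. Select each triple independently with probability $1/J$. For a selected triple, choose a uniformly random $o\in O$ and take all quadruples in $\{o\}\times a\times b\times c$. For now we keep the quadruples with a repeated vertex. The polynomial of a quadruple is the sum of its six pair products and its full product.

*The quadratic part.* Fix two positions in a quadruple and their entries. The number of quadruples with these entries has mean $\gamma$ if both are in $U$, and mean $s_0/h$ if one is in $O$. Both means are at most $Nt$, and the count is a sum of independent variables in $[0,t^2]$. By Bernstein's inequality, with high probability all counts are within $N^{0.6}$ of their means. The quadratic part is then
$$3\gamma x(U)^2+3(s_0/h)x(O)x(U)+e(x)+O(s_0),$$
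where $e(x)=\sum_{v<w}e_{vw}x_vx_w$ and $|e_{vw}|\le6N^{0.6}$.

Moreover, only $O(s_0)$ quadruples repeat a vertex. Deleting them changes the polynomial by $O(s_0)$, and leaves a 4-graph $H_1$ with at least $N^3/(2J)\ge m$ edges.

*The quartic part.* Let $\eta_{abc}$ be $x_o$ for a selected triple and 0 otherwise, minus its mean $x(O)/(Jh)$. The quartic part is
$$\frac{x(O)x(U)^3}{Jh}+\sum_j\tau_j,\qquad\tau_j=\sum_{a,b,c}\eta_{abc}X_a^jY_b^jX_c^{3J}.$$
We claim that with high probability, for all $j$ and $x$,
$$|\tau_j|\lesssim\sqrt{r_j/J}\,\|X^j\|\|Y^j\|\|X^{3J}\|.\tag{6.1}$$

Fix $j$, the signs on $O$ and a unit vector $Z\in\mathbb R^h$, and put $r=r_j$. The $r\times r$ matrix $M=(\sum_c\eta_{abc}Z_c)_{a,b}$ has independent, identically distributed, centered entries. They have variance at most $1/J$ and, by Hoeffding's inequality, bounded eighth moments. The squared norm of a row or column thus has mean at most $r/J$ and fourth central moment $O(r^2)$. The expected maximum of these squared norms is at most $r/J+O(r^{3/4})\lesssim r/J$.

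For matrices with such entries, Seginer's theorem [14] bounds $\mathbb E\|M\|_{\rm op}$ by an absolute constant times the sum of the expected largest row norm and the expected largest column norm. Hence $\mathbb E\|M\|_{\rm op}\lesssim\sqrt{r/J}$.

Also, $\|M\|_{\rm op}$ is a convex 1-Lipschitz function of the independent variables $\eta_{abc}\in[-2,2]$. Such a function exceeds its mean by $y$ with probability at most $e^{-y^2/32}$ [2, Theorem 6.10]. Take $y^2=32r/J$. Since $h\le r/\beta^J$, we can take a union bound over $j$, over the $2^h$ sign vectors on $O$, and over a $1/2$-net of at most $5^h$ unit vectors $Z$. This proves (6.1). Fix an outcome for which all the estimates above hold.

*Summing over the scales.* Put
$$a_j=\|X^j\|/\sqrt J,\qquad b_j=\|Y^j\|,\qquad z=\|X^{3J}\|,\qquad\zeta_j=\gamma/\sqrt{r_j}.$$
Then (6.1) reads $|\tau_j|\lesssim\gamma a_jb_jz/\zeta_j$. We also have $b_j\le\zeta_j$ and, by the Cauchy–Schwarz inequality, $a_j^4/\zeta_j^2\le\beta^{-2j}\|X^j\|_4^4$.

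If $z\le\zeta_j$, then $a_jb_jz/\zeta_j\le a_j^2+b_j^2$. If $z>\zeta_j$, then Young's inequality gives
$$a_jb_jz/\zeta_j\le a_jz\le a_j^4/\zeta_j^2+z^{4/3}\zeta_j^{2/3}.$$
The $\zeta_j$ grow geometrically, so the last terms have sum $O(z^2)$ over the $j$ with $\zeta_j<z$.

Now let $x$ have unbalance at most $u\le\sqrt h$. Then $|x(O)x(U)|\le2x(O)^2+h$. Also $|x(O)x(U)^3|/(Jh)\le(s_0/h)|x(O)x(U)|$. Collecting the estimates, we obtain an absolute constant $C\ge1$ with
$$P_{H_1}(x)\ge e(x)-C\Big(q_0(x)+\gamma\sum_j\beta^{-2j}\|X^j\|_4^4+s_0\Big),\tag{6.2}$$
where
$$q_0(x)=\gamma\Big(z^2+\sum_j(a_j^2+b_j^2)\Big)+\frac{s_0}h\,x(O)^2.$$

Let $H_2$ be given by Lemma 6.2 with $\Gamma=96C\gamma$. It cancels the fourth powers in (6.2), at a cost $O(s_0)$. Finally, consider the quadratic form
$$Cq_0(x)-e(x)+3N^{0.6}\Big(\sum_vx_v\Big)^2.$$
Its diagonal coefficients sum to $O(s_0)$. Its other coefficients are nonnegative and have sum $O(s_0)$ at each vertex. Their total is $O(\gamma Nt+s_0h+N^{2.6})=O(s_0^2/N)$. Lemma 6.1 therefore gives a 4-graph $H_3$ with $P_{H_3}\ge Cq_0-e-O(s_0)$.

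Let $H$ consist of the edges of $H_1$, $H_2$ and $H_3$. By (6.2), $P_H(x)\ge-O(s_0)$ for every partition of unbalance at most $u$. □

This completes the proof of Theorem 1.1. It would be interesting to know whether Theorem 6.3 holds without repeated edges, and what is the least $u$ for which 3-graphs regain the exact unrestricted bound $(\sqrt{24m+1}-1)/16$.

## References

1 Ageev A A, Sviridenko M I. An approximation algorithm for Hypergraph Max $k$-Cut with given sizes of parts. In: Proceedings of the 8th Annual European Symposium on Algorithms. Berlin: Springer, 2000, 32–41

2 Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford: Oxford University Press, 2013

3 Conlon D, Fox J, Kwan M, Sudakov B. Hypergraph cuts above the average. Israel J Math, 2019, 233: 67–111

4 Cunningham W H, Marsh A B. A primal algorithm for optimum matching. Math Program Stud, 1978, 8: 50–72

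5 Edwards C S. Some extremal properties of bipartite subgraphs. Canad J Math, 1973, 25: 475–485

6 Galbiati G, Maffioli F. Approximation algorithms for maximum cut with limited unbalance. Theor Comput Sci, 2007, 385: 78–87

7 Goemans M X, Williamson D P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J ACM, 1995, 42: 1115–1145

8 Gutin G, Yeo A. Note on maximal bisection above tight lower bound. ArXiv:1005.2848, 2010

9 Janzer O, Portier J. Nearly tight bounds for MaxCut in hypergraphs. ArXiv:2511.08501, 2025

10 Lee C, Loh P S, Sudakov B. Bisections of graphs. ArXiv:1109.3180, 2011

11 Littlewood J E. On bounded bilinear forms in an infinite number of variables. Quart J Math, 1930, 1: 164–174

12 Räty E, Tomon I. Large cuts in hypergraphs via energy. ArXiv:2410.01682, 2024

13 Räty E, Tomon I. Bisection width, discrepancy, and eigenvalues of hypergraphs. ArXiv:2409.15140, 2024

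14 Seginer Y. The expected norm of random matrices. Combin Probab Comput, 2000, 9: 149–166

15 Xu B G, Yu X X, Zhang X Y, Zhang Z B. An SDP randomized approximation algorithm for max hypergraph cut with limited unbalance. Sci China Math, 2014, 57, doi: 10.1007/s11425-014-4900-5

16 Yang Z, Zeng Q. Maximum cuts and judicious bipartitions of 3-uniform hypergraphs. ArXiv:2612.39569, 2026

## A Appendix: Proof of Lemma 3.3

Condition (ii) is symmetric in the first two indices of $B$, so it suffices to bound $\mathbb E\|Wf\|^2$. We may take $\varepsilon=1$.

Let $D_a^p=\partial/\partial g_a^p$, and let $D_a^{p*}=g_a^p-D_a^p$ be its adjoint for the Gaussian measure. For vector-valued functions $U_a$, integration by parts gives the standard identity and estimate
$$\mathbb E\Big\|\sum_aD_a^{p*}U_a\Big\|^2=\sum_a\mathbb E\|U_a\|^2+\sum_{a,b}\mathbb E\langle D_b^pU_a,D_a^pU_b\rangle\le\mathbb E\|U\|^2+\mathbb E\|\nabla_pU\|^2.\tag{A.1}$$

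In the expression
$$(Wf)_v=\sum_{w,a_1,\dots,a_\ell}B_{vwa_1\dots a_\ell}\,g_{a_1}^1\cdots g_{a_\ell}^\ell f_w,$$
replace multiplication by $g_a^p$ with $D_a^p+D_a^{p*}$. Operators with different $p$ commute. We obtain one term for each set $I\subseteq\{1,\dots,\ell\}$ of blocks in which the derivative is chosen. This term applies the adjoints in the blocks outside $I$ to the array
$$U_{v,(a_p)_{p\notin I}}=\sum_{w,(a_p)_{p\in I}}B_{vwa_1\dots a_\ell}\Big(\prod_{p\in I}D_{a_p}^p\Big)f_w.$$
The array $U$ is the image of $\nabla_If$ under a flattening of $B$ that separates $v$ from $w$. Apply (A.1) once for each block outside $I$, and then use (ii). The second moment of the term is at most
$$\sum_{I'\cap I=\emptyset}\mathbb E\|\nabla_{I'}U\|^2\le L\sum_{I'\cap I=\emptyset}\mathbb E\|\nabla_{I\cup I'}f\|^2\le L\|f\|_*^2.$$
There are at most four terms, and the lemma follows. □
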